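# Deferred premia and the system operator's share of the value of storage

Claude

*Autonomous unpublished manuscript*

**Abstract.** A battery can provide balancing reserve by selling a power system operator a sequence of physically covered call options on the imbalance price. Moriarty and Palczewski valued this arrangement for the battery under constant premia. We ask how much of the available surplus $\Delta$ the system operator can obtain. The price is a regular diffusion with natural boundaries, satisfying a mild growth condition and started at a fixed exercise level $x^*>0$. Each cycle multiplies the battery's capacity by $1-1/N$.

We find the exact worst case for constant premia: over models whose surplus exceeds a fixed positive amount, the guaranteed share is $(1+o(1))/\log N$. By committing instead to an initial run of unpaid options, followed by almost full payment, the operator obtains at least $\Delta/2-x^*$ in every model. Such deferred premia are optimal to within $x^*$ among all bounded non-negative premia that depend on the number of options sold and on the imbalance prices at their sale, but not on calendar time. Examples with mean reverting prices show that one half is the best possible constant for this whole class.

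## 1 Introduction

A store that supplies balancing energy has to buy that energy first. The longer it waits for a low price, the less often it is available. The terms offered by the system operator (SO) to the battery operator (BO) therefore determine how much reserve is supplied, as well as what it costs.

Moriarty and Palczewski (2016), referred to below as MP, model this relationship by call options in an energy imbalance market (EIM). The BO charges the battery and sells an option for a premium $p$. When the price next reaches a level $x^*$, the energy is delivered for a utilisation payment $K$, and the cycle starts again with reduced capacity. For a general diffusion price, MP find the BO's optimal policy and lifetime value, and conclude that the arrangement can benefit both parties. Their protection for the SO is the condition $p+K<x^*$, which excludes a certain loss. They do not calculate the SO's expected profit.

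Here we determine how far that protection can be strengthened. We retain the options, the fixed exercise level and the BO's freedom of timing, and compare three classes of *tariff*:

- **T1. Constant tariffs.** The premia $p,K\ge0$ are fixed and $p+K<x^*$, as in MP.
- **T2. Deferred tariffs.** The first $m$ options are unpaid. Each later one has $p=0$ and the same $K<x^*$.
- **T3. General tariffs.** The premia for the $n$th option are bounded non-negative functions of $n$ and of the EIM prices at which the first $n$ options were sold.

Both parties are risk neutral and know the law of the price, which their actions do not affect. The SO commits to a tariff and the BO responds optimally. Options may be sold only while the price is at most $x^*$.

### 1.1 Objectives

Measure money in units of $x^*$. Let $S_{\rm con}$, $S_{\rm def}$ and $S_{\rm all}$ be the SO's best expected profits in the three classes. Our benchmark is the *surplus* $\Delta$, the profit available if premia could depend on the BO's actual purchase price. Let $A\in(0,1)$ be the fraction of capacity surviving a cycle, and put $N=1/(1-A)$. Under the assumptions of Section 2 we have two aims.

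**M1.** *For a given price model, find the SO's best profit.*

We obtain $S_{\rm con}$ exactly (Theorem 3.1). For the other classes we prove (Theorems 3.4 and 3.5) that
$$J^*-1\le S_{\rm def}\le S_{\rm all}\le J^*,\qquad J^*=\sup_{0<k\le1}\;k\int_k^1\frac{U'(t)}{t^2}\,dt .$$
Here $U(t)$ is MP's lifetime value for the premia $p=0$, $K=t$. The error is the value of a single delivery, whatever the price model, interest rate or degradation factor.

**M2.** *Find the largest profit that can be guaranteed over all price models.*

Let $\gamma_1$ and $\gamma_2$ be the inverses of $s\mapsto s(1-\log s)$ and $s\mapsto s(2-s)$ on $(0,1]$. For $\delta\in(0,1)$, taking infima over models with $\Delta\ge N\delta$, we prove (Corollary 4.3) that
$$\inf S_{\rm con}=N\gamma_1(\delta),\qquad N\gamma_2(\delta)-1\le\inf S_{\rm def}\le\inf S_{\rm all}\le N\gamma_2(\delta).$$
As $\delta\to0$ we have $\gamma_1(\delta)\sim\delta/\log(1/\delta)$ and $\gamma_2(\delta)\sim\delta/2$. Thus constant tariffs guarantee no positive share uniformly in $N$. Deferred tariffs guarantee one half, less one delivery, and general tariffs cannot improve the constant.

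### 1.2 Methodology

The BO's problem is treated with Laplace transforms of hitting times, following Beibel and Lerche (2000) and MP. To bound the SO's profit we use one deviation open to the BO: wait for a lower price, buy, wait for the price to return, and carry on as before. No tariff in T3 can detect this detour. We combine the resulting constraint with an explicit concave function of the BO's continuation value. The extremal models are price stacks over a Brownian or Ornstein–Uhlenbeck (OU) imbalance process, designed in coordinates similar to those of Dayanik and Karatzas (2003).

Several ideas come from contract theory. Constant tariffs act like linear contracts, for which Dütting et al. (2019) prove tight logarithmic gaps using upper envelopes and equal-revenue examples. Our results for T1 adapt those ideas to diffusions. Using the continuation value as a state variable goes back to Spear and Srivastava (1987). The advantage of postponing payment is also well known: see Lazear (1979), Ray (2002) and Krishna et al. (2013). Our main contribution is the formula $J^*$, its uniform error bound and the sharp constant one half, for which we know of no precedent.

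In the storage literature, Moriarty and Palczewski (2017) and Szabó and Martyr (2017) value reserve options whose premia are given. Anunrojwong et al. (2024) and Jiang et al. (2026) bound the welfare lost when a battery exercises market power. Our battery is a price taker, and the difficulty comes from its freedom to wait.

Section 2 sets up the model. Section 3 answers M1 and derives the guarantees in M2, which Section 4 shows to be sharp. Section 5 discusses implications and Section 6 summarises.

## 2 Formulation and preliminary results

The EIM price $X$ is a regular diffusion $dX_t=\mu(X_t)dt+\sigma(X_t)dW_t$ on $I=(a,b)$ with natural boundaries. We work on the canonical path space with its natural filtration $(\mathcal F_t)$. The interest rate is $r>0$. The exercise level $x^*\in I$ is positive, and we take $X_0=x^*=1$.

Let $T_y$ be the hitting time of $y$. There are positive continuous functions $\psi$, strictly increasing, and $\phi$, strictly decreasing, with $\psi(1)=\phi(1)=1$ and
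$$\mathbb E^x\{e^{-rT_y}\}=\begin{cases}\psi(x)/\psi(y),&x\le y,\\ \phi(x)/\phi(y),&x\ge y.\end{cases}\tag{1}$$
Moreover $e^{-rt}\phi(X_t)$ is a supermartingale and $\phi(a+)=\infty$ (Borodin and Salminen, 2002, Chapter II). We assume throughout that
$$\lim_{x\downarrow a}x/\phi(x)=0.\tag{2}$$
This is the condition $L_c=0$ of MP. It holds whenever $a>-\infty$, and also for the OU process (MP, Appendix C).

For $z\in(a,1]$ put
$$F(z)=\frac{\psi(z)}{\phi(z)},\qquad H(z)=\frac z{\phi(z)},\qquad q(z)=\frac{F(z)}{1-AF(z)} .$$
These functions and $1/\phi$ extend continuously to the compact interval $[a,1]$, with value zero at $a$. Both $F$ and $q$ are strictly increasing, with $F(1)=1$ and $q(1)=N$. Note that $F(z)$ is the expected discount factor for a round trip from $1$ to $z$ and back.

### 2.1 Strategies and tariffs

A *strategy* is a sequence of possibly infinite stopping times
$$0=\rho_0\le\tau_1\le\sigma_1\le\rho_1\le\tau_2\le\cdots .$$
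In cycle $n$ the BO buys energy at time $\tau_n$ for the price $\xi_n=X_{\tau_n}$, and sells the option at time $\sigma_n$. Exercise occurs at $\rho_n=\inf\{t\ge\sigma_n:X_t=1\}$.

We require $X_{\sigma_n}\le1$, so options are not sold once the price has passed the exercise level. Under constant tariffs the optimal BO obeys this rule anyway (MP, Section 3.2). A purchase above $1$ is then improved by waiting until the price falls to $1$, so we also take $\xi_n\le1$. Terms evaluated at an infinite time are zero.

A *tariff* is a uniformly bounded sequence of non-negative Borel functions $p_n,K_n$ of $(X_{\sigma_1},\dots,X_{\sigma_n})$. As in MP, the SO values delivered energy at its market price. The profits of the BO and SO are
$$\begin{aligned}V&=\mathbb E\sum_{n\ge1}A^{n-1}\big(-e^{-r\tau_n}\xi_n+e^{-r\sigma_n}p_n+e^{-r\rho_n}K_n\big),\\ \Pi&=\mathbb E\sum_{n\ge1}A^{n-1}\big(e^{-r\rho_n}(1-K_n)-e^{-r\sigma_n}p_n\big).\end{aligned}\tag{3}$$
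A strategy is *optimal* if it maximises $V$. We define $S_{\rm con}$, $S_{\rm def}$ and $S_{\rm all}$ as the suprema of $\Pi$ over tariffs in T1, T2 and T3 and over their optimal strategies. Ties are thus resolved in the SO's favour.

Optional stopping and (1) give
$$\mathbb E\{e^{-r(\tau_n-\rho_{n-1})}\phi(\xi_n)\mid\mathcal F_{\rho_{n-1}}\}\le1,\qquad \mathbb E\{e^{-r(\rho_n-\tau_n)}\mid\mathcal F_{\tau_n}\}\le\psi(\xi_n).\tag{4}$$
Since $H$ is bounded, the series in (3) converge absolutely in mean.

The *threshold strategy* $(z_n)$ buys when the price first hits $z_n$ in cycle $n$ and sells the option at once. It gives equality in (4) when $z_n>a$. The threshold $a$ means that the BO never buys.

**LEMMA 2.1.** *Let $(p_n)$, $(K_n)$ and $(v_n)$ be bounded sequences of non-negative constants, and set*
$$h_n(z)=\frac{p_n}{\phi(z)}+(K_n+Av_{n+1})F(z)-H(z).$$

1. *If $h_n(\xi_n)\le v_n$ almost surely on $\{\tau_n<\infty\}$ for all $n$, then $V\le v_1$. If one of these inequalities is strict with positive probability, then $V<v_1$.*
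2. *A threshold strategy with $h_n(z_n)=v_n$ for all $n$ has $V=v_1$.*

*Proof.* Let $C_n$ be the bracket in the definition of $V$. By (4),
$$\mathbb E\{C_n+Av_{n+1}e^{-r\rho_n}\}\le\mathbb E\{e^{-r\tau_n}\phi(\xi_n)h_n(\xi_n)\}\le v_n\mathbb E\{e^{-r\rho_{n-1}}\}.$$
Multiply by $A^{n-1}$ and sum. A strict inequality is preserved, and in case 2 there is equality throughout. ∎

### 2.2 The lifetime value and the surplus

For $k\in\mathbb R$ define
$$U(k)=\max_{z\in[a,1]}\frac{kF(z)-H(z)}{1-AF(z)},\tag{5}$$
and call the maximisers *$k$-optimal*. Rearranging shows that
$$u=U(k)\iff u=\max_{z\in[a,1]}\{(k+Au)F(z)-H(z)\},\tag{6}$$
with the same maximisers. By Lemma 2.1, for $k\ge0$ the number $U(k)$ is the BO's value under the premia $p=0$, $K=k$. This is the formula of MP (Section 3.3).

The function $U$ is the maximum of a compact family of affine functions with slopes $q(z)$. It is therefore convex, non-negative and non-decreasing, and
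$$U'_-(k)\le q(z)\le U'_+(k)\le N\quad\text{for every $k$-optimal }z.\tag{7}$$
Some $k$-optimal $z$ has $q(z)=U'_+(k)$. By (7), optimal thresholds are non-decreasing in $k$.

The *surplus* is $\Delta=U(1)-U(0)$. We exclude the trivial case $\Delta=0$. The term $U(0)$ is what the BO earns from negative prices without being paid, and it vanishes if prices are positive. Since $U(1)>0$, every $1$-optimal threshold lies in $(a,1)$. We fix one and call it $z^*$.

**LEMMA 2.2.** *We have $S_{\rm all}\le\Delta$. If premia could also depend on the purchase prices $\xi_n$, the SO's best profit would equal $\Delta$.*

*Proof.* The sum $V+\Pi$ is the BO's profit under $p=0$, $K=1$, so it is at most $U(1)$. Under any non-negative premia a $0$-optimal threshold earns at least $U(0)$. Hence $\Pi\le\Delta$ for every optimal strategy.

By (6) there is $p\ge0$ with $p/\phi(z^*)+AU(0)F(z^*)-H(z^*)=U(0)$. Pay this premium when $\xi_n=z^*$, and nothing otherwise. The proof of Lemma 2.1 with $v_n=U(0)$ shows that the threshold $z^*$ is optimal and has $V=U(0)$. It also has $V+\Pi=U(1)$. ∎

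### 2.3 Two auxiliary functions

Define
$$J(k)=k\int_k^1\frac{U'(t)}{t^2}\,dt\quad(0<k\le1),\qquad J(0)=U'_+(0),\qquad J^*=\sup_{[0,1]}J .$$

**LEMMA 2.3.** *The function $J$ is continuous, $0\le J(k)\le N(1-k)$, and*
$$\int_0^1J(k)\,dk=\frac\Delta2.\tag{8}$$
*It has a maximiser $k^\circ\in[0,1)$, and*
$$U'_-(k^\circ)\le J^*\le U'_+(k^\circ).\tag{9}$$

*Proof.* The measure $kt^{-2}dt$ on $[k,1]$ has mass $1-k$ and concentrates at zero as $k\downarrow0$. This gives the bounds and continuity at zero. Fubini's theorem gives (8), since $\int_0^tk\,dk=t^2/2$. In particular $J^*>0=J(1)$.

If $k^\circ=0$, then (9) follows from the definition of $J(0)$. Otherwise it follows from $J'_\pm(k)=(J(k)-U'_\pm(k))/k$. ∎

By (9), $U$ is strictly increasing on $[k^\circ,1]$. We may therefore define a continuous function $B:\mathbb R\to\mathbb R$ by
$$B(u)=\begin{cases}J^*,&u\le U(k^\circ),\\ J(k),&u=U(k),\ k\in[k^\circ,1],\\ U(1)-u,&u\ge U(1).\end{cases}$$
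It will bound the SO's profit when the BO's profit is $u$.

**LEMMA 2.4.** *The function $B$ is concave, with slopes in $[-1,0]$. Consequently $B(u)\le U(1)-u$ for all $u$, and*
$$J^*\le\min\{U'_+(k^\circ),\ U(1)-U(k^\circ)\}.\tag{10}$$
*If $k\in[k^\circ,1)$ is positive and $\theta\ge J^*$ is a subgradient of $U$ at $k$, then $\beta(k,\theta)=(J(k)-\theta)/(k\theta)$ is a supergradient of $B$ at $U(k)$.*

*Proof.* For $k\in(k^\circ,1)$ the chain rule gives
$$B'_\pm(U(k))=\beta(k,U'_\pm(k))=-1+\int_k^1\Big(\frac{U'(t)}{U'_\pm(k)}-1\Big)\frac{dt}{t^2}.$$
The integrand is non-negative and non-increasing in $k$. So $B$ is concave on $[U(k^\circ),U(1)]$ with slopes at least $-1$. These slopes are at most zero, because the maximum is at the left endpoint. Attaching the outer pieces, of slopes $0$ and $-1$, preserves concavity. The two consequences follow from $B(U(1))=0$ and (9).

Since $\beta$ is non-increasing in $\theta$, the last claim holds for $k>k^\circ$. If $k=k^\circ>0$, the formula for $B'_+$ remains valid, and $B'_+(U(k))\le\beta(k,\theta)\le0=B'_-(U(k))$. ∎

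## 3 Main results

### 3.1 Constant tariffs

We first show that, with constant premia, the SO gains nothing from the initial premium $p$.

**THEOREM 3.1.** *We have*
$$S_{\rm con}=\sup_{0\le k<1}(1-k)U'_+(k)\ \ge\ N\gamma_1(\Delta/N).$$

*Proof.* Write $s$ for the supremum. Under $p=0$, $K=k$, a $k$-optimal threshold $z$ gives $\Pi=(1-k)q(z)$. Hence $S_{\rm con}\ge s$.

Now fix any constant tariff, and let $v$ be the maximum of $(p/\phi+KF-H)/(1-AF)$ over $[a,1]$. By Lemma 2.1, an optimal strategy has $V=v$ and buys only at maximisers. Let $\xi>a$ be a maximiser and put $k=K+p/\psi(\xi)$.

For $z\le\xi$ we have $kF(z)\le p/\phi(z)+KF(z)$, with equality at $\xi$. Thus $\xi$ maximises the ratio in (5) over $[a,\xi]$. Some $k$-optimal threshold is therefore at least $\xi$, so $q(\xi)\le U'_+(k)$. It follows that
$$\frac{F(\xi)-H(\xi)}{1-AF(\xi)}=v+(1-k)q(\xi)\le v+s,$$
the inequality being trivial if $k\ge1$. Apply Lemma 2.1 to the same strategy with premia $(0,1)$ and $v_n=v+s$. This gives $V+\Pi\le v+s$, so $\Pi\le s$.

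Finally, integrating $U'_+(k)\le\min\{N,s/(1-k)\}$ over $[0,1)$ gives $\Delta\le s(1+\log(N/s))$, which is the stated bound. ∎

### 3.2 An upper bound for general tariffs

Fix a tariff and an optimal strategy. On $\{\tau_n<\infty\}$ let $V_n$ and $\Pi_n$ be the conditional expectations, given $\mathcal F_{\tau_n}$, of the two parties' cash flows in cycles $n,n+1,\dots$, discounted to $\tau_n$ and divided by $A^{n-1}$. Define $\tilde V_n$ and $\tilde\Pi_n$ in the same way at time $\rho_{n-1}$. By (4), the latter two are bounded uniformly in $n$. Put
$$u_n=\frac{V_n}{\phi(\xi_n)},\qquad y_n=\frac{V_n+\xi_n}{\psi(\xi_n)} .$$

**LEMMA 3.2.** *Almost surely on $\{\tau_n<\infty\}$, the triple $(\xi,u,y)=(\xi_n,u_n,y_n)$ satisfies*
$$u=yF(\xi)-H(\xi)\ge yF(z)-H(z)\quad\text{for all }z\in[a,\xi].\tag{11}$$

*Proof.* The equality follows from the definitions. Fix a rational $z\in(a,1)$. Let $E\in\mathcal F_{\tau_n}$ be the event that $\tau_n<\infty$, $\xi_n>z$ and $y_nF(z)-H(z)>u_n$.

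On $E$ modify the strategy as follows. Do not buy at $\tau_n$. Buy at the first later time at which $X=z$, and then wait until the first time $\tau'$ at which $X$ returns to $\xi_n$. From $\tau'$ onwards, act as the original strategy does after its $n$th purchase, reading the path with the segment $(\tau_n,\tau']$ deleted. These decisions use only the past, so they define a strategy.

By the strong Markov property, on $\{\tau'<\infty\}$ the shortened path has the same law given $\mathcal F_{\tau'}$ as the original path has given $\mathcal F_{\tau_n}$. The premia depend only on sale prices, so they are unaffected by the deleted segment. The remaining cash flows are therefore worth $V_n+\xi_n$ at $\tau'$. By (1), the modified strategy is worth
$$\frac{\phi(\xi_n)}{\phi(z)}\Big(-z+\frac{\psi(z)}{\psi(\xi_n)}(V_n+\xi_n)\Big)=\phi(\xi_n)\big(y_nF(z)-H(z)\big)$$
at $\tau_n$. This exceeds $V_n$ on $E$, so optimality forces $\mathbb P(E)=0$. Continuity in $z$ completes the proof. ∎

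**LEMMA 3.3.** *If $\xi\in(a,1]$ and $u,y\in\mathbb R$ satisfy (11), then*
$$F(\xi)\big(1+AB(y/A)\big)\le B(u).$$

*Proof.* Call the left side $L$. If $u\ge U(1)$, then Lemma 2.4 and (6) give
$$L\le F(\xi)\big(1+AU(1)-y\big)=F(\xi)\big(1+AU(1)\big)-H(\xi)-u\le U(1)-u=B(u).$$

Suppose $u<U(1)$. Then $B(u)\ge0$, so we may assume $L>0$. Let $\xi'$ minimise $(u+H)/F$ over $[\xi,1]$, with minimum $y'\le y$. We have $y'F-H\le u$ on $[\xi,1]$ by construction and on $[a,\xi]$ by (11), with equality at $\xi'$.

Put $k=y'-Au$. By (6), $U(k)=u$ and $\xi'$ is $k$-optimal. In particular $k<1$, and $\theta=q(\xi')>0$ is a subgradient of $U$ at $k$. Since $F$ increases and $B$ does not,
$$L\le F(\xi')\big(1+AB(u+k/A)\big),\qquad F(\xi')=\frac{\theta}{1+A\theta}.\tag{12}$$

If $k\le k^\circ$ and $\theta\le J^*$, then $L\le\theta(1+AJ^*)/(1+A\theta)\le J^*=B(u)$.

Otherwise $k>k^\circ$ or $\theta>J^*$. In either case (9) gives $k\ge k^\circ$ and $\theta\ge J^*$. Also $k>0$, because $U'_+(0)=J(0)\le J^*$. The supergradient in Lemma 2.4 now yields
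$$1+AB(u+k/A)\le1+AJ(k)+k\beta(k,\theta)=J(k)\,\frac{1+A\theta}{\theta}.$$
By (12), $L\le J(k)=B(u)$. ∎

**THEOREM 3.4.** *Every optimal strategy for a general tariff satisfies $\Pi\le B(V)$. In particular $S_{\rm all}\le J^*$.*

*Proof.* Since $B$ is concave and $B(0)\ge0$, Jensen's inequality
$$\mathbb E\{DB(Y)\}\le B(\mathbb E\{DY\})$$
holds for weights $D\ge0$ with $\mathbb ED\le1$, and likewise for conditional expectations. By (4) it applies to
$$D_n=e^{-r(\tau_n-\rho_{n-1})}\phi(\xi_n)\qquad\text{and}\qquad D_n'=e^{-r(\rho_n-\tau_n)}/\psi(\xi_n).$$

Let $e_n$ be the essential supremum of $(\tilde\Pi_n-B(\tilde V_n))^+\mathbf 1_{\rho_{n-1}<\infty}$. The sequence $(e_n)$ is bounded. Let $P_n\ge0$ be the conditional value at $\tau_n$ of the premia $p_n$ and $K_n$, divided by $\psi(\xi_n)$. Then
$$y_n=P_n+A\,\mathbb E\{D_n'\tilde V_{n+1}\mid\mathcal F_{\tau_n}\},$$
and hence
$$\begin{aligned}\frac{\Pi_n}{\psi(\xi_n)}&=-P_n+\mathbb E\{D_n'(1+A\tilde\Pi_{n+1})\mid\mathcal F_{\tau_n}\}\\&\le-P_n+1+AB\Big(\frac{y_n-P_n}A\Big)+Ae_{n+1}\\&\le1+AB(y_n/A)+Ae_{n+1}.\end{aligned}\tag{13}$$
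The last step uses the fact that the slopes of $B$ are at least $-1$.

Multiply by $F(\xi_n)\le1$. Lemmas 3.2 and 3.3 give $\Pi_n/\phi(\xi_n)\le B(u_n)+Ae_{n+1}$. Now multiply by $D_n$ and condition on $\mathcal F_{\rho_{n-1}}$. Since $\tilde V_n=\mathbb E\{D_nu_n\mid\mathcal F_{\rho_{n-1}}\}$, we obtain
$$\tilde\Pi_n\le B(\tilde V_n)+Ae_{n+1}.$$
Thus $e_n\le Ae_{n+1}$, and boundedness forces $e_n=0$ for all $n$. The case $n=1$ is the claim. ∎

### 3.3 Deferred tariffs

During an unpaid run the BO works in order to reach the paid options. In each cycle it chooses the threshold that it would choose under some constant payment, and this equivalent payment rises as the run nears its end.

**THEOREM 3.5.** *There is a deferred tariff with an optimal threshold strategy for which $\Pi>J^*-1$. The BO's continuation value is strictly positive at the start of every cycle, and all its purchases take place strictly below $x^*$.*

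*Proof.* Since $F(z^*)<1$ and $J(1)=0$, we can choose $K\in(k^\circ,1)$ with
$$\kappa:=F(z^*)(1+AJ(K))<1 .$$
Define $k_0=K$ and
$$k_{j+1}+AU(k_{j+1})=AU(k_j).\tag{14}$$
The map $k\mapsto k+AU(k)$ is continuous and strictly increasing, so (14) has a unique solution $k_{j+1}\in[0,k_j]$. Passing to the limit in (14) shows that $k_j\to0$. Let $z_j$ be any $k_j$-optimal threshold and write $F_j=F(z_j)$. Note that $z_j\le z^*<1$.

By (6) and (14), the maximum of $AU(k_j)F-H$ equals $U(k_{j+1})$ and is attained at $z_{j+1}$. Consider the deferred tariff with $m$ unpaid options and later payment $K$. Apply Lemma 2.1 with $v_n=U(k_{(m+1-n)^+})$. It is optimal to use $z_j$ when $j$ unpaid options remain, and the BO's continuation value is then $U(k_j)$. The SO's resulting profit $s_m$ satisfies
$$s_0=(1-K)q(z_0)\ge0,\qquad s_j=F_j(1+As_{j-1}).$$

From now on consider only indices with $k_j>k^\circ$. For these $U(k_j)>U(0)\ge0$, and so $k_{j+1}>0$. We claim that
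$$J(k)\le t_j:=F_j(1+AJ(k_j))\qquad\text{for }k\in[k_{j+1},k_j].\tag{15}$$
As $U'$ is non-decreasing and $t^{-2}$ is decreasing, Chebyshev's integral inequality gives
$$\int_k^{k_j}\frac{U'(t)}{t^2}\,dt\le\frac{U(k_j)-U(k)}{k\,k_j}.$$
The numerator is at most $k/A$ by (14), and at most $(k_j-k)q(z_j)$ by (7). With $\omega=k/k_j$ we obtain
$$J(k)\le\omega J(k_j)+\min\{\omega/A,\ (1-\omega)q(z_j)\}.$$
The two terms in the minimum agree at $\omega=AF_j$. The right side increases up to that point. It does not increase afterwards, because $q(z_j)\ge J^*\ge J(k_j)$ by (9). Its value at $AF_j$ is $t_j$, which proves (15).

In particular $t_{j+1}\le F_{j+1}(1+At_j)$. Since $t_0\le\kappa$, induction gives $t_j\le s_j+\kappa$. The intervals in (15) cover $(k^\circ,K]$, so continuity of $J$ gives $\sup_js_j\ge J^*-\kappa>J^*-1$. Choose $m$ among these indices with $s_m>J^*-1$. ∎

Theorems 3.4 and 3.5 complete aim M1. The identity (8) turns them into a guarantee that depends on the price model only through $\Delta$.

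**COROLLARY 3.6.** *We have*
$$S_{\rm def}\ge N\gamma_2(\Delta/N)-1=N\big(1-\sqrt{1-\Delta/N}\big)-1\ge\frac\Delta2-1 .$$

*Proof.* By Lemma 2.3, $J^*\le N$ and
$$\frac\Delta2\le\int_0^1\min\{J^*,N(1-k)\}\,dk=J^*-\frac{(J^*)^2}{2N}.$$
Hence $J^*\ge N\gamma_2(\Delta/N)$, and Theorem 3.5 applies. ∎

## 4 Extremal EIM price models

We now show that both guarantees are sharp. Fix an imbalance process $Z$, either a Brownian motion or an OU process. Let $\psi^Z$ and $\phi^Z$ be its functions as in (1), normalised to equal $1$ at $0$.

A *price stack* is a smooth, bounded, positive function $f$ on $\mathbb R$ with $f'>0$ and $f(0)=1$. The price $X=f(Z)$ is then a diffusion with smooth coefficients and natural boundaries, and it satisfies (2).

In MP the SO also chooses the exercise level, so we arrange that this choice does not help. For $x\in I$ let $S_{\rm con}(x)$ be the SO's best profit, in the original units of money, when the exercise level and the initial price are both $x$. Put
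$$\bar S_{\rm con}=\sup_{x\in I}\frac{S_{\rm con}(x)}{\phi(x)}\ \ge S_{\rm con},$$
and define $\bar S_{\rm all}$ likewise. The weight $1/\phi(x)$ makes different levels comparable: by (1), it is proportional to the discount incurred in reaching $x$ from any higher initial price.

### 4.1 Construction of the price stack

A *profile* is a smooth, positive, non-increasing function $\lambda$ on $[1,\infty)$ with integral $1$. The function $G=\phi^Z/\psi^Z$ is a smooth decreasing bijection from $\mathbb R$ onto $(0,\infty)$. Given a profile and $\eta>0$, set
$$f(z)=\psi^Z(z)\int_{G(z)}^\infty\lambda(g)\,dg,\qquad z\le0 .$$
Then $f(0)=1$ and $f'>0$. Extend $f$ to a price stack satisfying
$$f(\infty)-f(z)\le\eta\,\phi^Z(z),\qquad z\ge0.\tag{16}$$
To do so, let $f'$ pass smoothly to $-\frac\eta2(\phi^Z)'$ over a sufficiently short interval to the right of zero.

We label the price $f(z)$ by its *index* $g=G(z)$, so higher prices have smaller indices. Write $c(g)=f(z)/\psi^Z(z)$. Then $c(g)=\int_g^\infty\lambda$ for $g\ge1$, and $0<c\le1+\eta$ everywhere.

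Let the exercise level $x$ have index $\ell$. Form the function (5) for the process $X/x$ and multiply it by $x/\phi(x)$. The result is
$$U_\ell(k)=\max_{\ell\le g\le\infty}\frac{k\,c(\ell)-c(g)}{g-A\ell},\tag{17}$$
where $g=\infty$ contributes zero. We have $U_\ell(0)=0<U_\ell(1)$. Theorem 3.1, Theorem 3.4 and (10) give
$$\frac{S_{\rm con}(x)}{\phi(x)}=\sup_{0\le k<1}(1-k)U'_{\ell,+}(k),\qquad \frac{S_{\rm all}(x)}{\phi(x)}\le\min\{U'_{\ell,+}(k^\circ),\ U_\ell(1)-U_\ell(k^\circ)\},\tag{18}$$
for some $k^\circ\in[0,1)$ depending on $\ell$. For $\ell\le g<\infty$ put
$$w(g,\ell)=\frac{c(\ell)-c(g)}{g-A\ell}.$$

**LEMMA 4.1.**

1. *If $g<1$, then $w(g,\ell)\le N\eta$.*
2. *If $g\ge1$, then $w(g,\ell)\le w(g,1)+N\eta$. If $\ell\ge1$, then also $w(g,\ell)\le\lambda(\ell)$.*
3. *If a finite $g\ge1$ attains the maximum in (17), then $U_\ell(k)\ge\lambda(g)$.*

*Proof.* For 1, monotonicity of $\psi^Z$ and (16) give $c(\ell)-c(g)\le\eta g$, while $g-A\ell\ge g/N$.

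For 2, suppose first that $\ell<1$. The numerator is at most $1-c(g)+\eta$, which is positive, and the denominator is at least $g-A\ge1/N$. If $\ell\ge1$, then $w(g,\ell)$ is the product of $(g-\ell)/(g-A\ell)\in[0,1]$ and the average of $\lambda$ over $[\ell,g]$. Both factors are non-increasing in $\ell$, and the second is at most $\lambda(\ell)$.

For 3, the right derivative in $g$ of the ratio in (17) equals $(\lambda(g)-U_\ell(k))/(g-A\ell)$ at the maximiser. It cannot be positive. ∎

### 4.2 Sharpness of the guarantees

**THEOREM 4.2.** *Fix $Z$, $r>0$, $A\in(0,1)$, $\delta\in(0,1)$ and $\varepsilon>0$.*

*(i) There is a price stack with $\Delta\ge N\delta$ and $\bar S_{\rm con}\le N\gamma_1(\delta)+\varepsilon$.*

*(ii) There is a price stack with $\Delta\ge N\delta$ and $\bar S_{\rm all}\le N\gamma_2(\delta)+\varepsilon$.*

*Proof.* Write $\gamma=\gamma_1$ in case (i) and $\gamma=\gamma_2$ in case (ii). Choose $s\in(\gamma(\delta),1)$ such that $S:=Ns<N\gamma(\delta)+\varepsilon$. Put $g_0=A+1/S>1$, and for $g\ge1$ define
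$$\begin{aligned}&\text{(i)}&&\lambda_0(g)=S\log^+\frac1{S(g-A)},&&d=s(1-\log s);\\&\text{(ii)}&&\lambda_0(g)=S(1-s)\mathbf 1_{g\le g_0},&&d=s(2-s).\end{aligned}$$
In both cases $d>\delta$, and direct calculation gives $\int_1^\infty\lambda_0=1-d$ and $\lambda_0(1)=Nd-S$.

Let $0<\eta<\min\{d,1/S\}$. Take a smooth, positive, non-increasing majorant of $\lambda_0$, bounded by $\lambda_0(1)+\eta$ and with integral at most $1-d+\eta$. Add a smooth non-increasing function supported in $[1,1+\eta]$ to bring the integral to $1$. The resulting profile satisfies
$$\lambda\ge\lambda_0,\qquad\lambda(1+\eta)\le\lambda_0(1)+\eta,\qquad c(1+\eta)\le1-d+\eta .$$
For the corresponding price stack,
$$\Delta\ge w(1+\eta,1)\ge\frac{d-\eta}{1/N+\eta},$$
which exceeds $N\delta$ for small $\eta$. Also $c(g)\ge\int_g^\infty\lambda_0$, so for $g\ge1$
$$w(g,1)\le w_0(g):=\frac{d+\int_1^g\lambda_0}{g-A}\le Nd.\tag{19}$$
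The last inequality uses $g-A=1/N+(g-1)$ and $\lambda_0\le Nd$. It remains to bound the relevant quantity in (18) by $S+o(1)$ as $\eta\to0$, uniformly in $\ell$.

*Case (i).* Integration gives $w_0=S+\lambda_0$ on $[1,g_0]$, and $w_0(g)=1/(g-A)\le S$ beyond $g_0$. Fix $\ell$ and $k\in[0,1)$, and let $g$ be a maximiser in (17) whose slope in $k$ is $U'_{\ell,+}(k)$. This slope is zero if $g=\infty$. Otherwise
$$(1-k)U'_{\ell,+}(k)=w(g,\ell)-U_\ell(k).$$
By Lemma 4.1 the right side is at most $N\eta$ when $g<1$. When $g\ge1$ it is at most $w_0(g)+N\eta-\lambda_0(g)\le S+N\eta$.

*Case (ii).* Write $M=S_{\rm all}(x)/\phi(x)$. If $\ell\ge1+\eta$, then Lemma 4.1 gives
$$M\le U_\ell(1)\le\lambda(1+\eta)\le S+\eta .$$
Suppose $\ell<1+\eta$. By Lemma 4.1 and (19), $U_\ell(1)\le Nd+N\eta$. Let $g$ be a maximiser in (17) at $k^\circ$ whose slope is $U'_{\ell,+}(k^\circ)$. There are three possibilities.

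- If $g>g_0$, then $M\le c(\ell)/(g-A\ell)\le(1+\eta)/(1/S-\eta)$.
- If $1\le g\le g_0$, then $U_\ell(k^\circ)\ge\lambda_0(g)=Nd-S$. Hence $M\le S+N\eta$.
- If $g<1$, then by monotonicity of optimal thresholds every maximiser at $k=1$ also has index below $1$. Hence $M\le U_\ell(1)\le N\eta$.

Each bound is at most $S+o(1)$, as required. ∎

We can now answer M2.

**COROLLARY 4.3.** *Fix $r>0$, $A\in(0,1)$ and $\delta\in(0,1)$. Over all price models of Section 2 with $\Delta\ge N\delta$,*
$$\inf S_{\rm con}=N\gamma_1(\delta),\qquad N\gamma_2(\delta)-1\le\inf S_{\rm def}\le\inf S_{\rm all}\le N\gamma_2(\delta).$$
*For fixed $D>0$, over all such models with $\Delta\ge D$, we have as $N\to\infty$*
$$\inf\frac{S_{\rm con}}\Delta=\frac{1+o(1)}{\log N},\qquad\frac12-\frac1D\le\inf\frac{S_{\rm def}}\Delta\le\inf\frac{S_{\rm all}}\Delta\le\frac12+o(1).$$

*Proof.* The first part combines Theorem 3.1, Corollary 3.6 and Theorem 4.2. For the second, use the same results with $\delta=D/N$. The ratio $\gamma_1(\delta)/\delta=1/(1-\log\gamma_1(\delta))$ is increasing in $\delta$, and is asymptotic to $1/\log(1/\delta)$ as $\delta\to0$. The ratio $\gamma_2(\delta)/\delta$ tends to $1/2$. ∎

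**REMARK 4.4.** Some additive term is needed in Corollary 3.6. Suppose that prices are positive. In the proof of Lemma 3.3, either $L\le0$ or (12) applies, and in the latter case $k>0$ because $kF(\xi')\ge H(\xi')>0$. Using $B(v)\le U(1)-v$ and $U(1)-U(k)\le N(1-k)$ in (12) gives
$$L\le N(1-k)q(\xi')\le NS_{\rm con}.$$
By (13) and (4), $S_{\rm all}\le NS_{\rm con}$. Theorem 4.2(i), with $N$ fixed and $\delta\to0$, then gives models in which $S_{\rm all}/\Delta$ is arbitrarily small.

## 5 Numerical illustration and qualitative implications

MP use $A=0.9999$ in their empirical study, so $N=10^4$. The table evaluates our bounds for this battery. Its entries are worst-case shares over all models whose surplus is at least the stated amount. They are not estimates for any particular market.

| Surplus at least | Constant tariffs (exact) | Deferred tariffs (lower bound) | General tariffs (upper bound) |
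|---|---|---|---|
| $100\,x^*$ | 0.131 | 0.491 | 0.501 |
| $1000\,x^*$ | 0.205 | 0.512 | 0.513 |
| $5000\,x^*$ | 0.373 | 0.586 | 0.586 |

MP observe in their data that the division of the total premium between $p$ and $K$ hardly matters. Theorem 3.1 gives a related statement for every model considered here: among constant tariffs, the SO loses nothing by setting $p=0$.

One might hope to improve on constant premia by indexing them to the price at which the option is sold. By Theorems 3.4 and 3.5, indexation adds at most the value of one delivery to what deferral achieves. The BO can always buy cheaply and wait for the price at which the tariff wants the option to be sold. By Lemma 2.2, indexing to the verified *purchase* price would instead recover the whole surplus.

Deferred tariffs keep MP's condition $p+K<x^*$ for every option, and the battery still charges only below $x^*$. Their requirement that the BO expects a profit now holds for the remaining series at every stage, although a single unpaid option may make a loss. The SO's commitment is essential, since it profits little from the paid options.

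## 6 Summary

For imbalance market call options with a fixed exercise level and a diffusion price satisfying (2), we have expressed the system operator's best profit through the lifetime value of the store. The expression is exact for constant tariffs and accurate to one delivery for general tariffs. Among models with a fixed minimum surplus, the worst-case share under constant premia decays like the reciprocal of the logarithm of the battery's cycle life. Deferred premia secure half of the surplus, less one delivery, and the constant one half cannot be improved by general tariffs.

The upper bound relies on the BO being free to wait. It does not cover deadlines, which are central in Green and Taylor (2016), or premia that depend on the price path between sales. Nor does it cover exercise levels that vary from one option to the next. We leave open the best guarantee when the offer to the BO can expire.

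## References

Anunrojwong, J., Balseiro, S. R., Besbes, O., Xu, B. (2024). Battery operations in electricity markets: strategic behavior and distortions. arXiv:2406.18685.

Beibel, M., Lerche, H. R. (2000). A note on optimal stopping of regular diffusions under random discounting. *Teoriya Veroyatnostei i ee Primeneniya* 45.

Borodin, A. N., Salminen, P. (2002). *Handbook of Brownian Motion: Facts and Formulae*, 2nd ed. Birkhäuser.

Dayanik, S., Karatzas, I. (2003). On the optimal stopping problem for one-dimensional diffusions. *Stochastic Processes and their Applications* 107.

Dütting, P., Roughgarden, T., Talgam-Cohen, I. (2019). Simple versus optimal contracts. *ACM Conference on Economics and Computation*. arXiv:1808.03713.

Green, B., Taylor, C. R. (2016). Breakthroughs, deadlines, and self-reported progress: contracting for multistage projects. *American Economic Review* 106.

Jiang, Z., Nie, X., Skoulakis, S. (2026). The welfare gap of strategic storage: universal bounds and price non-linearity. arXiv:2602.19660.

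Krishna, R. V., Lopomo, G., Taylor, C. R. (2013). Stairway to heaven or highway to hell: liquidity, sweat equity, and the uncertain path to ownership. *RAND Journal of Economics* 44.

Lazear, E. P. (1979). Why is there mandatory retirement? *Journal of Political Economy* 87.

Moriarty, J., Palczewski, J. (2016). Energy imbalance market call options and the valuation of storage. arXiv:1610.05325.

Moriarty, J., Palczewski, J. (2017). Real option valuation for reserve capacity. *European Journal of Operational Research* 257, 251–260.

Ray, D. (2002). The time structure of self-enforcing agreements. *Econometrica* 70.

Spear, S. E., Srivastava, S. (1987). On repeated moral hazard with discounting. *Review of Economic Studies* 54.

Szabó, D. Z., Martyr, R. (2017). Real option valuation of a decremental regulation service provided by electricity storage. *Philosophical Transactions of the Royal Society A* 375, 20160300.
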